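\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\wDI}{\succcurlyeq_{DI}}
\newcommand{\sDI}{\succ_{DI}}

\title{How far can decreasing impatience\\ accumulate in a group?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} Anchugina, Ryan and Slinko proved that a weighted average of distinct discount functions which can be ordered by decreasing impatience (DI) is strictly more DI than the least DI of them. We ask how far ``least'' can be replaced by ``most''. Call a society of distinct discount functions on an infinite horizon \emph{cumulative} if every merger of two disjoint coalitions is at least as DI as both parties. With equal weights, the largest cumulative society has exactly two members if the members are DI-comparable, and exactly four if they are unrestricted. With unequal weights every size is possible. The ratio of the largest weight to the smallest must then grow exponentially with the size, and exponential growth suffices.

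We also show that the DI comparisons which can hold simultaneously among averages giving every member positive weight are exactly those that agree with a linear function of the weights. Finally, for an average of distinct proportional hyperbolic functions, we find the best proportional hyperbolic lower bound in the DI order. Its rate is strictly below the weighted harmonic mean of the individual rates.

\section{Introduction}

A group whose members share an instantaneous utility function, and which adds up their discounted utilities, discounts with a weighted average, or \emph{mixture}, of their discount functions. Averaging tends to create decreasing impatience (DI). Jackson and Yariv \cite{JY} show that heterogeneous exponential discounters form a present-biased group. Prelec \cite{P} defines what it means for one discount function to be more DI than another, and proves that a mixture of two equally DI functions is more DI than both. Anchugina, Ryan and Slinko \cite[Theorem 1]{ARS} extend both results: a mixture of distinct functions that can be ordered by DI is strictly more DI than the least DI of them.

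Prelec's conclusion is that the group outranks \emph{both} of its parts. Can this go on as the group grows? Consider three exponential discounters with rates $0.01$, $0.02$ and $0.03$ and equal weights. Every couple is more DI than either partner. However, when the second person joins the other two, Prelec's index of DI at date zero falls from $1/200$ to $1/300$. One might hope to avoid this by choosing the members differently, since each discount function is an infinite-dimensional object.

Our first goal is to find out how far such a choice can take us. We call a society with distinct members \emph{cumulative} if every merger of disjoint coalitions is at least as DI as both parties. As in \cite{ARS}, the horizon is infinite and discount functions tend to zero. Theorem~\ref{t:size} gives the exact limits for equal weights. Under the comparability hypothesis of \cite{ARS}, two members are possible and three are not. Without it, four members are possible and five are not. Theorem~\ref{t:weights} shows that larger cumulative societies exist, but only with exponentially unequal weights. The impossibility results assume no differentiability.

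Our second goal is to compare different mixtures of the same members. If all weights are positive, a reweighting that makes the group more DI also makes it weakly less patient at every date. Theorem~\ref{t:linear} deduces that the DI comparisons among such mixtures agree with a linear function of the weights, and shows that every linear function occurs. No further restriction can therefore be placed on which of these comparisons hold together.

We also sharpen the bound of \cite{ARS} for proportional hyperbolic members. Their certainty equivalent hyperbolic rate converges to the weighted harmonic mean of the individual rates \cite{ARS,ARS2}. Theorem~\ref{t:hyp} shows that the best proportional hyperbolic lower bound in the DI order is given by a different, smaller mean.

Declining collective discount rates are also studied by Gollier and Zeckhauser \cite{GZ}. Hara \cite{H} relates the heterogeneity of consumers' impatience to the DI of a representative consumer, and Ebert, Wei and Zhou \cite{EWZ} study the effect of group diversity on discounting and investment. Chambers, Echenique and Miller \cite{CEM} characterize DI through geometric and market aggregation. Our concern is instead the joint restrictions on DI comparisons among the groups formed from one set of members. We use two earlier ideas: the decomposition of the index of DI in \cite[Theorem 2]{ARS}, and Weitzman's \cite{W} observation that the most patient member eventually dominates a mixture.

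\section{Preliminaries}

This section collects definitions and elementary facts, in a form that applies without smoothness assumptions.

\subsection{Discount functions and the DI order}

A \emph{discount function} is a continuous, strictly decreasing $D\colon[0,\infty)\to(0,1]$ with $D(0)=1$ and $D(t)\to0$ as $t\to\infty$. Thus $H_D=-\ln D$ is an increasing homeomorphism of $[0,\infty)$. We take the characterization of comparative DI in \cite[Proposition 1]{P} and \cite[Section 3.1]{ARS} as our definition.

\begin{definition}
$D$ is \emph{more DI} than $G$, written $D\wDI G$, if $H_D\circ H_G^{-1}$ is concave. It is \emph{strictly more DI}, written $D\sDI G$, if this function is strictly concave. The functions are \emph{comparable} if $D\wDI G$ or $G\wDI D$. We call $D$ \emph{(strictly) DI} if it is (strictly) more DI than $e^{-t}$.
\end{definition}

Both relations are transitive. A \emph{change of time} composes all discount functions under consideration with the same increasing homeomorphism of $[0,\infty)$. It preserves both relations and commutes with mixing.

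\subsection{Rates and the index of DI}

We say that $D$ \emph{has a rate} $r_D$ if $H_D(t)=\int_0^t r_D$, where $r_D$ is positive, right-continuous and almost everywhere differentiable on $(0,\infty)$. Prelec's \emph{index of DI} is $I_D=-r_D'/r_D$, wherever the derivative exists.

If $D$ and $G$ have rates, then $H_D\circ H_G^{-1}$ is the integral of $(r_D/r_G)\circ H_G^{-1}$. Hence
\begin{equation}\label{e:ratio}
D\wDI G\quad\Longleftrightarrow\quad r_D/r_G\ \text{ is non-increasing}.
\end{equation}
In particular, $D\wDI G$ implies $I_D\ge I_G$ wherever both are defined. For smooth rates, $I_D>I_G$ everywhere implies $D\sDI G$.

\begin{lemma}\label{l:rates}
Suppose $F\wDI D_i$ for $i=1,\dots,n$, and fix $j$. After the change of time that turns $D_j$ into $e^{-t}$, every $D_i$ has a rate.
\end{lemma}

\begin{proof}
The change of time turns $H_{D_i}$ into $(H_{D_i}\circ H_F^{-1})\circ(H_F\circ H_{D_j}^{-1})$. The outer map is a convex increasing homeomorphism and the inner map is a concave one. On $(0,\infty)$ both are locally Lipschitz, with positive, monotone, right-continuous right derivatives. The composition is therefore locally Lipschitz, and its right derivative is a product of two positive, monotone, right-continuous functions. This product is the required rate.
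\end{proof}

Suppose $D_1,\dots,D_n$ have rates $r_i$ and indices $I_i$. Call $t>0$ \emph{regular} if every $r_i$ is differentiable at $t$. Almost every date is regular. In a mixture $F=\sum_i\lambda_iD_i$, the \emph{share} of member $i$ is $w_i=\lambda_iD_i/F$, and $F$ has the rate $r_F=\sum_iw_ir_i$. At a regular date $w_i'=w_i(r_F-r_i)$, so
\begin{equation}\label{e:var}
r_FI_F=\sum_iw_ir_iI_i+\sum_iw_i(r_i-r_F)^2.
\end{equation}
This is the decomposition in the proof of \cite[Theorem 2]{ARS}. If $F$ is a mixture of two functions $D$ and $G$, with shares $w$ and $1-w$, it gives, for every real $c$,
\begin{equation}\label{e:two}
r_F(I_F-c)=wr_D(I_D-c)+(1-w)r_G(I_G-c)+w(1-w)(r_G-r_D)^2.
\end{equation}
Taking $c=I_D$ shows that
\begin{equation}\label{e:test}
I_F-I_D\quad\text{has the same sign as}\quad r_G(I_G-I_D)+w(r_G-r_D)^2.
\end{equation}

\section{Comparative DI and Patience}

Following Quah and Strulovici \cite{QS}, we regard $D$ as less patient than $G$ if $D/G$ is non-increasing. In general the DI order says nothing about patience, since all positive powers of a function are equally DI. A condition at infinity links the two.

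\begin{lemma}\label{l:key}
Suppose $D\wDI G$ and $\liminf_{t\to\infty}D(t)/G(t)<\infty$. Then $D/G$ is non-increasing. If also $D\ne G$, then $D(t)<G(t)$ for every $t>0$.
\end{lemma}

\begin{proof}
The function $\psi(\tau)=\tau-H_D(H_G^{-1}(\tau))$ is convex on $[0,\infty)$, with $\psi(0)=0$ and $\psi\circ H_G=\ln(D/G)$. A convex function that increases anywhere tends to $+\infty$, so $\psi$ is non-increasing. If $\psi(\tau_0)=0$ for some $\tau_0>0$, then $\psi$ vanishes on $[0,\tau_0]$ and, by convexity, is non-negative afterwards. It then vanishes identically.
\end{proof}

In reliability theory \eqref{e:ratio} is known as relative ageing \cite{SD}, and arguments of this kind are familiar there. What matters for us is that mixtures often satisfy the condition at infinity automatically.

\section{Mixtures of Discount Functions}

\subsection{Mixtures with positive weights}

Let $\Delta$ be the set of vectors $\lambda\in\mathbb R^n$ with positive coordinates summing to one. Given discount functions $D_1,\dots,D_n$, not necessarily distinct, write $D_\lambda=\sum_i\lambda_iD_i$.

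\begin{theorem}\label{t:linear}
\begin{enumerate}
\item[(i)] Let $D_1,\dots,D_n$ be discount functions and put $u_i=1-D_i(1)$. If $\lambda,\mu\in\Delta$ and $D_\lambda\wDI D_\mu$, then $D_\lambda/D_\mu$ is non-increasing and $u\cdot\lambda\ge u\cdot\mu$, with equality only if $D_\lambda=D_\mu$.
\item[(ii)] For every $u\in\mathbb R^n$ there are pairwise comparable DI discount functions $D_1,\dots,D_n$ such that, for all $\lambda,\mu\in\Delta$, we have $D_\lambda\sDI D_\mu$ if $u\cdot\lambda>u\cdot\mu$, and $D_\lambda=D_\mu$ if $u\cdot\lambda=u\cdot\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $D_\lambda/D_\mu\le\max_i\lambda_i/\mu_i$ and $u\cdot\lambda=1-D_\lambda(1)$, part (i) follows from Lemma~\ref{l:key}.

For (ii), a positive affine transformation lets us assume $0\le u_i\le2/5$. Put $G_v(t)=(1-v)e^{-t}+ve^{-2t}$ and $D_i=G_{u_i}$, so that $D_\lambda=G_{u\cdot\lambda}$. At each date, the share $w$ of $e^{-2t}$ in $G_v$ is strictly increasing in $v$ and is at most $v$. By \eqref{e:two}, the index of $G_v$ is $w(1-w)/(1+w)$. This is non-negative and strictly increasing for $0\le w\le\sqrt2-1$, and $2/5<\sqrt2-1$.
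\end{proof}

\begin{corollary}
A list of weak and strict DI comparisons between mixtures with prescribed weights in $\Delta$ is satisfied by some discount functions if and only if the corresponding weak and strict linear inequalities $u\cdot\lambda\ge u\cdot\mu$ and $u\cdot\lambda>u\cdot\mu$ have a common solution $u$.
\end{corollary}

\begin{example}
Let $D_1\ne D_2$. Their equal mixture can be strictly more DI than both $D_1$ and $D_2$, as it is for exponential functions. By Theorem~\ref{t:linear}, it can never be more DI than both $0.99D_1+0.01D_2$ and $0.01D_1+0.99D_2$.
\end{example}

Prelec's conclusion thus depends on some member being absent from one of the groups compared. This leads us to coalitions.

\subsection{Mixtures over coalitions}

A \emph{society} consists of pairwise distinct discount functions $D_1,\dots,D_n$ and positive weights $\lambda_1,\dots,\lambda_n$. A \emph{coalition} is a non-empty subset $S$ of $N=\{1,\dots,n\}$. Its weight and discount function are
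\[
\lambda_S=\sum_{i\in S}\lambda_i,\qquad D_S=\frac1{\lambda_S}\sum_{i\in S}\lambda_iD_i.
\]
We write $H_S$, $r_S$, $I_S$ accordingly, and abbreviate $D_{\{i,j\}}$ to $D_{ij}$.

\begin{definition}
A society is \emph{cumulative} if $D_S\wDI D_T$ for all coalitions $T\subsetneq S$. It is \emph{strictly cumulative} if $D_S\sDI D_T$ for all such coalitions.
\end{definition}

\begin{theorem}\label{t:size}
Suppose that all weights are equal.
\begin{enumerate}
\item[(i)] A cumulative society with pairwise comparable members has at most two members.
\item[(ii)] Every cumulative society has at most four members.
\item[(iii)] Both bounds are attained by strictly cumulative societies whose members are smooth and strictly DI.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:weights}
Let $\gamma=(1+\sqrt5)/2$.
\begin{enumerate}
\item[(i)] In every cumulative society of $n$ members, some member has more than one fifth of the total weight, and
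\[
\frac{\max_i\lambda_i}{\min_i\lambda_i}>\frac15\,\gamma^{(n-2)/2}.
\]
\item[(ii)] For every $n\ge2$ there is a strictly cumulative society with weights $\lambda_i=2^{-i}$ and smooth, strictly DI members $D_1\sDI\cdots\sDI D_n$.
\end{enumerate}
\end{theorem}

The proofs need three preliminary results. In a cumulative society $D_N\wDI D_i$ for all $i$, so by Lemma~\ref{l:rates} we may assume that all members have rates. The first result extracts the consequences of the infinite horizon.

\begin{lemma}\label{l:order}
The members of a cumulative society can be numbered so that:
\begin{enumerate}
\item[(a)] if $i<j$, then $D_j/D_i\to0$ as $t\to\infty$, and $r_i<r_j$ on $(0,\infty)$;
\item[(b)] if $j\notin S$ and $j>\min S$, then $r_S\le r_j$ on $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\neq j$, at least one of $D_j/D_i$ and $D_i/D_j$ has a finite lower limit, say the first. Lemma~\ref{l:key}, applied to $D_{ij}\wDI D_i$, shows that $D_j/D_i$ is non-increasing. If its limit were positive, the same argument would make $D_i/D_j$ non-increasing, forcing $D_i=D_j$. Hence $D_j/D_i\to0$. This relation between members is transitive and defines the numbering.

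For $i<j$ we now have $r_j\ge r_i$. Thus $r_{ij}/r_i\ge1$, and this ratio is non-increasing by \eqref{e:ratio}. If $r_i=r_j$ at some date, the ratio equals one from then on. Then $D_j/D_i$ is eventually constant, a contradiction. This proves (a).

In (b), the ratio $D_{S\cup\{j\}}/D_S$ is bounded by (a). By Lemma~\ref{l:key} it is non-increasing, and so is $D_j/D_S$.
\end{proof}

We use this numbering from now on. The next lemma examines what happens when the second most patient member joins all the others.

\begin{lemma}\label{l:local}
In a cumulative society with $n\ge3$, let $T=\{3,\dots,n\}$ and
\[
p=\lambda_1D_1,\quad q=\lambda_2D_2,\quad s=\lambda_TD_T,\quad x=r_2-r_1,\quad y=r_T-r_2.
\]
At every regular date $x>0$ and $0\le sy\le px$. Moreover, $J=r_1(I_1-I_2)$ satisfies
\begin{gather}
J\ge-\frac{qx^2}{p+q},\label{e:J}\\
pJ-\frac{qsy^2}{q+s}+\frac{ps(x+y)^2}{p+s}\le\frac{(px-sy)^2}{p+q+s},\label{e:full}\\
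pJ+\frac{psx^2}{p+s}\le\frac{p^2x^2}{p+q+s}.\label{e:short}
\end{gather}
\end{lemma}

\begin{proof}
Let $S=\{1\}\cup T$. Then $r_2-r_S=(px-sy)/(p+s)$, so the claims about signs follow from Lemma~\ref{l:order}.

Apply \eqref{e:test} to the three comparisons $D_{12}\wDI D_2$, $D_{\{2\}\cup T}\wDI D_2$ and $D_N\wDI D_S$. The first gives \eqref{e:J}, and the other two give
\[
r_T(I_T-I_2)\ge-\frac{qy^2}{q+s},\qquad
r_2(I_S-I_2)\le\frac{(px-sy)^2}{(p+s)(p+q+s)}.
\]
The last bound is non-negative and $0<r_S\le r_2$, so it also bounds $r_S(I_S-I_2)$. On the other hand, \eqref{e:two} with $c=I_2$ gives
\[
(p+s)\,r_S(I_S-I_2)=pJ+s\,r_T(I_T-I_2)+\frac{ps(x+y)^2}{p+s}.
\]
This proves \eqref{e:full}. Finally, $px\ge sy\ge0$ implies $(px-sy)^2\le p^2x^2$ and
\[
\frac{ps(2xy+y^2)}{p+s}\ge\frac{s(2s+p)}{p+s}\,y^2\ge sy^2\ge\frac{qsy^2}{q+s}.
\]
Hence \eqref{e:full} implies \eqref{e:short}.
\end{proof}

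The discount functions can now be eliminated, leaving a condition on the weights alone.

\begin{proposition}\label{p:weights}
In a cumulative society let $\Lambda_i=\lambda_i+\dots+\lambda_n$. Then, for $1\le i\le n-2$,
\[
\Lambda_{i+2}(\Lambda_{i+2}-\lambda_{i+1})\le(\lambda_i+\lambda_{i+1})^2.
\]
\end{proposition}

\begin{proof}
Members $i,\dots,n$ form a cumulative society, so it suffices to treat $i=1$. Substituting \eqref{e:J} into \eqref{e:short} and dividing by $p^2x^2$ gives
\[
\frac{s-q}{(p+s)(p+q)}\le\frac1{p+q+s}.
\]
This rearranges to $s(s-q)\le(p+q)^2$. Let $t\to0$ through regular dates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:weights}]
Part (i) is trivial for $n\le2$. Let $n\ge3$ and $L=\max_i\lambda_i$. Proposition~\ref{p:weights} gives $\Lambda_3(\Lambda_3-L)\le4L^2$. Hence $\Lambda_3<3L$ and $\Lambda_1<5L$.

With $\sigma=\lambda_i+\lambda_{i+1}$, the proposition also gives $\Lambda_{i+2}(\Lambda_{i+2}-\sigma)\le\sigma^2$. Hence $\Lambda_{i+2}\le\gamma\sigma$, and
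\[
\Lambda_i=\sigma+\Lambda_{i+2}\ge(1+1/\gamma)\Lambda_{i+2}=\gamma\Lambda_{i+2}.
\]
Iterating $\lfloor(n-1)/2\rfloor$ times yields $5L>\Lambda_1\ge\gamma^{(n-2)/2}\min_i\lambda_i$.

The society in part (ii) is constructed in Section~\ref{s:construction}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:size}]
Part (i) is proved in Section~\ref{s:three}. Part (ii) follows from Theorem~\ref{t:weights}(i), which gives $1/n>1/5$. For (iii), the functions $(1+t)^{-1}$ and $(1+t)^{-2}$ both have index $1/(1+t)$, so by \eqref{e:test} they form a strictly cumulative society with comparable members. The society of four is constructed in Section~\ref{s:construction}.
\end{proof}

The infinite horizon is essential for these bounds.

\begin{example}\label{x:finite}
Take any $n$, equal weights, and exponential members with rates $r_i=\delta K^i$. By \eqref{e:var},
\[
I_S(0)=\frac{\sum_{i\in S}r_i^2}{\sum_{i\in S}r_i}-\frac{\sum_{i\in S}r_i}{|S|}
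=r_{\max S}\Bigl(1-\frac1{|S|}+o(1)\Bigr)\quad\text{as }K\to\infty.
\]
For large $K$, therefore, $I_S(0)>I_T(0)$ whenever $T\subsetneq S$. By continuity these inequalities hold on an interval of dates, and decreasing $\delta$ stretches that interval over any prescribed bounded horizon.
\end{example}

\subsection{Mixtures of proportional hyperbolic discount functions}

Let $P_h(t)=1/(1+ht)$ for $h>0$. Its index is $1/(t+1/h)$, so these functions are ordered by $h$. By \cite[Theorem 1]{ARS}, a mixture of $P_{h_1},\dots,P_{h_n}$ is more DI than $P_h$ for $h=\min_ih_i$. We find the largest $h$ with this property.

\begin{theorem}\label{t:hyp}
Let $D=\sum_i\lambda_iP_{h_i}$, where $\lambda\in\Delta$ and the $h_i$ are not all equal, and put
\[
h^*=\frac{\sum_i\lambda_i/h_i}{\sum_i\lambda_i/h_i^2}.
\]
Then $D\wDI P_h$ if and only if $h\le h^*$, and in that case $D\sDI P_h$. Moreover, $\min_ih_i<h^*<\bigl(\sum_i\lambda_i/h_i\bigr)^{-1}$.
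\end{theorem}

\begin{proof}
Put $b_i=1/h_i$, $q_i=\lambda_ib_i/\sum_j\lambda_jb_j$ and $b=\sum_iq_ib_i=1/h^*$. Let $m_k(t)=\sum_iq_i(t+b_i)^{-k}$. Since $D$ is proportional to $m_1$, we have $r_D=m_2/m_1$. The Cauchy--Schwarz and Jensen inequalities give
\[
I_D=\frac{2m_3}{m_2}-\frac{m_2}{m_1}\ \ge\ \frac{m_2}{m_1}\ \ge\ m_1\ >\ \frac1{t+b}.
\]
Thus $D\sDI P_h$ for $h\le h^*$. As $t\to\infty$ we have $m_k=t^{-k}(1-kb/t+O(t^{-2}))$, and so
\[
I_D(t)-\frac1{t+1/h}=\frac{1/h-b}{t^2}+O(t^{-3}).
\]
This is eventually negative if $h>h^*$. The final inequalities follow from $b<\max_ib_i$ and $(\sum_i\lambda_ib_i)^2<\sum_i\lambda_ib_i^2$.
\end{proof}

For the equally weighted rates $0.01$, $0.02$, $0.03$ considered in \cite{ARS}, we get $h^*\approx0.0135$, whereas the harmonic mean is about $0.0164$.

\section{Discussion}

The index of DI is a local quantity, but comparisons that hold at all dates have a global consequence: they order the patience of the groups compared. For positive weights this accounts for every restriction on which comparisons can hold together. For equally weighted coalitions it limits a cumulative society to four members, although Example~\ref{x:finite} shows that there is no limit on a bounded horizon.

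Two questions remain. Theorem~\ref{t:weights} places the least possible ratio of weights between $\gamma^{(n-2)/2}/5$ and $2^{n-1}$, and we have not determined its exact rate of growth. Also, Theorem~\ref{t:linear} does not describe which pairs of mixtures can be left incomparable, so it does not characterize the DI order on $\Delta$ as a partial order.

\section{Appendix}

\subsection{Proof of Theorem~\ref{t:size}(i)}\label{s:three}

It suffices to rule out a cumulative society of three members, with weights $\lambda_i=1$, in which $D_1$ and $D_2$ are comparable. We use the notation of Lemma~\ref{l:local}, so $p,q,s\to1$ as $t\to0$.

If $D_1\wDI D_2$, then $J\ge0$. Dividing \eqref{e:short} by $x^2$ and letting $t\to0$ gives $1/2\le1/3$, which is false.

Suppose therefore that $D_2\wDI D_1$. By Lemma~\ref{l:rates} we may take $D_2=e^{-t}$. By \eqref{e:ratio}, $r_1$ is non-decreasing, while $r_{12}$ and $r_{23}$ are non-increasing. Let
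\[
\rho=\lim_{t\to\infty}r_1(t)\in(0,1],\qquad A=\frac{D_2}{D_1},\qquad B=1+\frac{D_3}{D_2}\in(1,2].
\]
We show that $\rho<1/10$, and then that this is incompatible with $D_N\wDI D_{13}$.

\medskip\noindent\emph{Step 1: members 2 and 3 start close together.}
As $t\to0$, the monotone function $x=1-r_1$ has a limit $x_0\in(0,1]$. Since $r_{23}-1=yD_3/(D_2+D_3)$ is monotone and $0\le sy\le px$, the function $y$ has a limit $y_0\in[0,x_0]$. In the limit, \eqref{e:J} and \eqref{e:full} give $3x_0y_0\le(x_0-y_0)^2$. Hence
\begin{equation}\label{e:close}
y_0\le\tfrac12(5-\sqrt{21})\,x_0<0.21\,x_0.
\end{equation}
Monotonicity gives $r_{12}\le1-x_0/2$, $r_1\le\rho$ and $r_{23}\le1+y_0/2$. Integrating these inequalities, we obtain
\begin{equation}\label{e:AB}
A(t)\le\frac1{2e^{x_0t/2}-1},\qquad A(t)\le e^{-(1-\rho)t},\qquad B(t)\ge2e^{-y_0t/2}.
\end{equation}

\medskip\noindent\emph{Step 2: $\rho<1/10$.}
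The ratio $r_N/r_{23}$ is non-increasing. Since $H_{23}\to\infty$, its limit is also the limit of $H_N/H_{23}$. By Lemma~\ref{l:order}(a), $H_N-H_1$ and $H_{23}-H_2$ are bounded, so this limit is $\lim H_1(t)/t=\rho$. Consequently
\[
r_N-r_1\ge\rho\,(r_{23}-1).
\]
Now $H_N-H_1=\ln3-\ln(1+AB)$ and $H_{23}-H_2=\ln2-\ln B$, where $A\to0$ and $B\to1$ at infinity. Integrating from $t$ to infinity gives
\begin{equation}\label{e:future}
\rho\ln B(t)\le\ln\bigl(1+A(t)B(t)\bigr)\le A(t)B(t).
\end{equation}

Take $t=1/(0.21x_0)>4.76$. By \eqref{e:close} and \eqref{e:AB}, $B(t)\ge2e^{-1/2}$. The function $B/\ln B$ decreases on $(1,2]$ and is less than $6.3$ at $2e^{-1/2}$. Hence \eqref{e:future} gives $\rho\le6.3A(t)$. As $e^{1/0.42}>10$, the first bound in \eqref{e:AB} yields $\rho<6.3/19<1/3$. The second yields
\[
\rho\le6.3\,e^{-4.76(1-\rho)}.
\]
The right side is convex in $\rho$. It is less than $0.09$ at $\rho=1/10$ and less than $0.27$ at $\rho=1/3$. The inequality therefore fails throughout $[1/10,1/3]$, and $\rho<1/10$.

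\medskip\noindent\emph{Step 3: the contradiction.}
Since $D_N\wDI D_{13}$, the ratio
\[
\frac{r_N}{r_{13}}=\frac{D_1+D_3}{D_1+D_2+D_3}\Bigl(1+\frac{D_2}{r_1D_1+r_3D_3}\Bigr)
\]
is non-increasing. With $R=1+y_0\ge1$, its limit at zero is at most $\frac23(1+1/R)$. Consider a date at which $A=1/4$. There the first factor is at least $4/5$, while
\[
\frac{r_1D_1}{D_2}\le4\rho<0.4,\qquad\frac{r_3D_3}{D_2}=Br_{23}-1\le R.
\]
It follows that
\[
\frac45\Bigl(1+\frac1{R+0.4}\Bigr)\le\frac23\Bigl(1+\frac1R\Bigr).
\]
This simplifies to $R^2+1.4R\le2$, which is false for $R\ge1$.\qed

\subsection{The examples for Theorems~\ref{t:size}(iii) and \ref{t:weights}(ii)}\label{s:construction}

We treat two settings together:
\[
\text{(A)}\quad n=4,\ \ \lambda_i=1,\ \ \beta=4/9;\qquad\qquad
\text{(B)}\quad n\ge2,\ \ \lambda_i=2^{-i},\ \ \beta=0.
\]
In both, $\sum_{i>k}\lambda_i\le3\lambda_k$. Member $k$ will separate from members $k+1,\dots,n$ on the time scale $\varepsilon^{-k}$. On that scale the later members are almost identical, so each comparison reduces to one involving two types.

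\medskip\noindent\emph{Step 1: the profile on one time scale.}
For $z\ge0$ put
\[
m(z)=\frac{1-\beta}{e^{2z}-\beta},\qquad f=-\ln m,\qquad\theta(z)=\beta e^{-2z}.
\]
Then $f(0)=0$, $f'=2/(1-\theta)\in[2,3.6]$ and $f''=-\theta f'^2$. In particular, $m\le e^{-2z}$ and $\theta f'^2\le16e^{-2z}$. In setting (A), $\theta=4m/(5+4m)$.

We need two inequalities for a coalition $S$ and a newcomer $j\notin S$. Write $k=\min S$. If $j>k$, put $a=(\lambda_S-\lambda_k)/\lambda_k$ and $b=a+\lambda_j/\lambda_k$. There is then an $\eta>0$ such that, for all $z$,
\begin{equation}\label{e:P1}
\theta+\frac1{1+am}+\frac1{1+bm}-1\ge\eta.
\end{equation}
In (B) this holds because $a<b<1$. In (A) we have $a\le2$ and $b\le3$, so the left side is at least
\[
\frac{5+8m-10m^2}{(5+4m)(1+2m)(1+3m)}\ge\frac3{108}.
\]
If $j<k$, put $c=\lambda_S/\lambda_j$. Then, for all $z$,
\begin{equation}\label{e:P2}
\theta\le\frac89\cdot\frac{cm}{1+cm}.
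\end{equation}
In (B) this is trivial. In (A) it follows from $c\ge1$ and $9(1+m)\le2(5+4m)$.

\medskip\noindent\emph{Step 2: the discount functions.}
For $0<\varepsilon<1$ and $M\ge1$ define
\[
\varphi_k(t)=f(\varepsilon^kt)-66\sum_{l=k+1}^n\bigl(1-e^{-\varepsilon^lt}\bigr),\qquad
D_i(t)=\exp\Bigl(-Mt-\sum_{k=1}^{i-1}\varphi_k(t)\Bigr).
\]
Let $e_l(t)=\varepsilon^{2l}\exp(-\varepsilon^lt)$ and $E_k=e_{k+1}+\dots+e_n$. Then
\[
\varphi_k''(t)=-\varepsilon^{2k}(\theta f'^2)(\varepsilon^kt)+66E_k(t).
\]
Write $g_S=-r_S'=r_SI_S$. Shares, differences of rates and the functions $g_S$ do not depend on $M$. All error terms below refer to $\varepsilon\to0$ and are uniform in $t\ge0$.

For $i>k$, with $z=\varepsilon^kt$ and $\varepsilon$ small, summing the derivatives of $\varphi_k,\dots,\varphi_{i-1}$ gives
\begin{align}
r_i-r_k&=\varepsilon^k\bigl(f'(z)+O(\varepsilon)\bigr)\in[\varepsilon^k,4\varepsilon^k],\label{e:r}\\
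g_i-g_k&=\varepsilon^{2k}\bigl((\theta f'^2)(z)+O(\varepsilon^2)\bigr),\label{e:g}\\
g_i-g_k&\le\varepsilon^{2k}(\theta f'^2)(z)-50E_k.\label{e:gup}
\end{align}
For \eqref{e:gup} we used $-\varphi_l''\le16e_l$ for $k<l<i$. By \eqref{e:r}, the $D_i$ are distinct smooth discount functions with rates in $[M,M+4]$. Integrating \eqref{e:r} gives
\begin{equation}\label{e:D}
D_i/D_k=m(z)e^{O(\varepsilon z)}\qquad\text{and}\qquad D_i/D_k\le e^{-z}.
\end{equation}
Thus $D_i/D_k=m(z)(1+o(1))$ for $z\le\varepsilon^{-1/2}$, and $D_i/D_k=m(z)+o(1)$ for all $z$.

By \eqref{e:var}, $g_S=\sum_{i\in S}w_ig_i+V_S$, where $V_S$ is the variance of the rates under the shares $w_i$ in $S$. For $k=\min S$, \eqref{e:r} and \eqref{e:D} give
\begin{equation}\label{e:V}
0\le V_S\le\sum_{i\in S}w_i(r_i-r_k)^2\le3e^{-z}\cdot16\varepsilon^{2k}=48e_k.
\end{equation}

\medskip\noindent\emph{Step 3: the choice of $\varepsilon$.}
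For $j\notin S$, let $w$ be the share of $S$ in $S\cup\{j\}$ and put
\[
Q=g_j-g_S+w(r_j-r_S)^2.
\]
We claim that, for small $\varepsilon$, we have $Q\ge e_n$ at all dates, for all $S$ and $j$. Let $k=\min S$.

Suppose first that $j>k$. Evaluate $m$, $\theta$ and $f'$ at $z=\varepsilon^kt$, and put $v=1/(1+am)\ge1/4$. The share of $k$ in $S$ is $v+o(1)$, and $wv=1/(1+bm)+o(1)$. By \eqref{e:r} and \eqref{e:g},
\begin{align*}
g_j-g_k&=\varepsilon^{2k}\bigl(\theta f'^2+o(1)\bigr),\\
g_S-g_k&=\varepsilon^{2k}\bigl((1-v)\theta f'^2+v(1-v)f'^2+o(1)\bigr),\\
r_j-r_S&=\varepsilon^k\bigl(vf'+o(1)\bigr).
\end{align*}
Using $vf'^2\ge1$ and \eqref{e:P1}, we obtain
\[
\varepsilon^{-2k}Q=vf'^2\Bigl(\theta+\frac1{1+am}+\frac1{1+bm}-1\Bigr)+o(1)\ge\eta+o(1).
\]
Since $k<n$, this gives $Q\ge\varepsilon^{2n}\ge e_n$ for small $\varepsilon$.

Suppose next that $j<k$, and evaluate $m$, $\theta$ and $f'$ at $z=\varepsilon^jt$. By \eqref{e:gup} with $j$ in place of $k$, together with \eqref{e:V} and $e_k\le E_j$,
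\[
Q\ge2E_j+w(r_S-r_j)^2-\varepsilon^{2j}\theta f'^2.
\]
If $z\le\varepsilon^{-1/2}$, then \eqref{e:r}, \eqref{e:D} and \eqref{e:P2} give, for small $\varepsilon$,
\[
w(r_S-r_j)^2=(1+o(1))\,\frac{cm}{1+cm}\,\varepsilon^{2j}f'^2\ge\varepsilon^{2j}\theta f'^2.
\]
If $z>\varepsilon^{-1/2}$, then $16e^{-z}\le\varepsilon^2$ for small $\varepsilon$, so
\[
\varepsilon^{2j}\theta f'^2\le16\varepsilon^{2j}e^{-2z}\le\varepsilon^{2j+2}e^{-\varepsilon z}=e_{j+1}\le E_j.
\]
In either case $Q\ge E_j\ge e_n$. There are finitely many pairs $(S,j)$, so one $\varepsilon$ serves for all. We fix it.

\medskip\noindent\emph{Step 4: the choice of $M$.}
We have $|\varphi_l''|\le16e_l+66E_l$ and $e_l\le\varepsilon^{-2n}e_n$. With \eqref{e:V}, this gives a constant $C$, independent of $M$ and $t$, such that $|g_S|\le Ce_n$ for every $S$. Choose $M>4C$. Then $|I_S|<e_n/4$, and
\[
r_j(I_j-I_S)+w(r_j-r_S)^2=Q-(r_j-r_S)I_S>0.
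\]
By \eqref{e:test}, $I_{S\cup\{j\}}>I_S$ at every date. Adding members one at a time shows that the society is strictly cumulative.

In setting (B) we also have $g_i-g_{i+1}=\varphi_i''=66E_i$. Hence
\[
r_i(I_i-I_{i+1})=66E_i-(r_i-r_{i+1})I_{i+1}>0,
\]
and $D_1\sDI\cdots\sDI D_n$.

Finally, replace each $D_i(t)$ by $D_i(\ln(1+t))$. This change of time preserves all the comparisons. The new index of member $i$ is $\bigl(1+I_i(\ln(1+t))\bigr)/(1+t)$, which is positive because $|I_i|<1/4$. All members are then smooth and strictly DI.\qed

\end{document}
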